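\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\m}{\mathbf m}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1}\ {\it #2}\par\medskip}
\newcommand{\proof}{\noindent{\it Proof.}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\begin{document}

\begin{center}{\Large\bf
When Does a Gaussian Trace Force a Gaussian Ensemble?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{5mm}

\begin{quote}
In the Gaussian $\beta$ ensemble the trace is exactly normal for every
$N$. We ask whether this property, for one fixed $N\ge2$, singles out the
Gaussian weight. For $\beta=2$ it does. If none of
$\beta/2,\,2\beta/2,\dots,(N-1)\beta/2$ is an integer it does not: there
are non-quadratic, analytic, uniformly convex potentials with an exactly
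normal trace. This covers $2\times2$ real symmetric matrices, and every
$N\ge2$ when $\beta$ is irrational. The examples form an analytic family
of periodic modulations issuing from the Gaussian weight. For even $\beta$
we show that no such family exists for any $N$, and that when $N=2$ no
non-constant periodic modulation has a normal trace.
\end{quote}

\section{INTRODUCTION}
Gaussian fluctuation formulas in random matrix theory are nearly always
limit theorems. Let $\mu$ be a locally finite positive measure on $\R$,
called the weight, and let $x_1,\dots,x_N$ have the law proportional to
\begin{equation}\label{ens}
|\Delta(x)|^\beta\prod_{j=1}^N d\mu(x_j),\qquad
\Delta(x):=\prod_{1\le i<j\le N}(x_j-x_i),
\end{equation}
which we assume can be normalized. For $\beta=1,2,4$ and $d\mu=e^{-V}dx$
this is the eigenvalue law of an invariant matrix ensemble. For general
$\beta>0$ it describes a log-gas in the potential $V$. For a wide class of
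potentials, scaled so that the spectrum fills one interval, Johansson [1]
proved that smooth linear statistics become Gaussian as $N\to\infty$.
Sharp rates of convergence are now known [2].

Baker and Forrester [3] pointed out a case in which no limit is needed.
For the Gaussian weight $e^{-x^2/2}dx$ the trace, or dipole moment,
\[
A:=x_1+\dots+x_N
\]
is exactly Gaussian for all $N$ and $\beta$, with mean $0$ and variance
$N$ in our normalization. They shifted contours for even $\beta$, and
extended the result to all $\beta$ by Carlson's theorem.

Our subject is the converse. {\it Fix $N\ge2$ and $\beta>0$. If $A$ has a
non-degenerate Gaussian law, must $\mu$ be a multiple of a Gaussian
measure?} At $\beta=0$ the answer is yes, by Cram\'er's theorem [4]: if a
sum of two independent random variables is Gaussian, then each is Gaussian
or constant.

We have not found the question in the literature for any $\beta>0$. The
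classical characterization of the Gaussian ensembles uses invariance and
independence of the entries (see [5], and [6] for an extension to
tensors), which is information on the whole joint law. The nearest work
concerns $\beta=2$. There the Laplace transform of the law of $A$ is a
Hankel determinant. Its positivity properties were studied by Dimitrov and
Xu [7], who also evaluate it for the Gaussian weight. Kokonendji and
Seshadri [8] characterized the Gaussian law on $\R^n$ through a different
determinant, built from the Hessian of its Laplace transform.

The answer turns out to depend on the arithmetic of $\beta$.

\stmt{Theorem 1}{Let $\beta=2$ and $N\ge2$. If $A$ has a non-degenerate
Gaussian law, then $\mu$ is a multiple of a Gaussian measure.}

For the other results we use {\it periodic modulations} of the Gaussian
weight,
\begin{equation}\label{mod}
d\mu(x)=e^{-x^2/2}f(kx)\,dx,
\end{equation}
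where $k>0$ and $f$ is positive, continuous and $2\pi$-periodic. By a {\it
deformation} we mean a family $k(\epsilon)$, $f(\,\cdot\,;\epsilon)$ of
these with $k(0)>0$ and $f(\,\cdot\,;0)=1$, given by power series in
$\epsilon$ (convergent in the uniform norm for $f$), such that $f$ is
non-constant and $A$ is Gaussian for all small $\epsilon>0$.

\stmt{Theorem 2}{Let $N\ge2$ and $\beta>0$ satisfy
\begin{equation}\label{nonres}
j\beta/2\notin\Z\qquad(j=1,\dots,N-1).
\end{equation}
Then a deformation exists. For small $\epsilon>0$ its potentials
$V(x)=x^2/2-\log f(kx)$ are even, real analytic and not quadratic, they
satisfy $V''\ge1/2$, and $A$ is exactly Gaussian with mean $0$ and
variance $N$.}

\stmt{Theorem 3}{Let $\beta$ be a positive even integer.\\
{\rm(a)} For no $N\ge2$ does a deformation exist.\\
{\rm(b)} If $N=2$ and $A$ is Gaussian for a weight of the form
\eqref{mod}, then $f$ is constant.}

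Thus the converse holds for $2\times2$ Hermitian matrices and fails for
$2\times2$ real symmetric ones. For each $N\ge2$, Cram\'er's theorem is
destroyed by an arbitrarily weak logarithmic repulsion. For $N=2$, a
non-constant periodic modulation with Gaussian trace exists if and only if
$\beta$ is not an even integer. When \eqref{nonres} fails and $\beta\ne2$
we do not decide the converse for arbitrary weights.

Theorem 1 is proved in Section 2 from the Toda equation. In Section 3 we
study the Fourier transform of the Gaussian ensemble with its centre of
mass removed. We show that \eqref{nonres} is the condition for its leading
power law tail to be present, and we locate a sign change by comparison
with an auxiliary repulsive gas. These two facts give Theorem 2 by a
bifurcation argument in Section 4. Theorem 3 is proved in Section 5.
Section 6 restates the results in terms of the susceptibility.

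\section{THE CASE $\beta=2$}
Put $\tau_0=1$ and
\[
\tau_n(t):=\frac1{n!}\int_{\R^n}\Delta(x)^2\prod_{j=1}^ne^{tx_j}d\mu(x_j),
\qquad t\in\R .
\]
By hypothesis $\log\tau_N$ is a strictly convex quadratic. The support of
$\mu$ has at least $N$ points, so $\tau_n>0$ for $n\le N$. In the integral
for $\tau_N$, confine $x_2,\dots,x_N$ to disjoint compact intervals of
positive measure and take $|x_1|$ large. This shows that
$\tau_1(t)<\infty$ for all $t$. Hence each $\tau_n$ is finite, and is the
Laplace transform of a finite positive measure.

Expanding the Vandermonde determinants gives
$\tau_n=\det[\tau_1^{(i+j)}]_{i,j=0}^{n-1}$ (see e.g.\ [7]). Jacobi's
identity for the minors of a determinant then gives the Toda equation
\begin{equation}\label{toda}
\tau_{n+1}\tau_{n-1}=\tau_n^2\,(\log\tau_n)'',\qquad 1\le n\le N .
\end{equation}
Suppose that $2\le n\le N$ and that $\log\tau_n$ is a strictly convex
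quadratic. The right hand side of \eqref{toda} is then the Laplace
transform of a multiple of a Gaussian measure. By Cram\'er's theorem
$\log\tau_{n-1}$ is either a strictly convex quadratic or an affine
function. In the second case \eqref{toda}, with $n-1$ for $n$, would give
$\tau_n\tau_{n-2}=0$, which is false. Descending from $n=N$, we find that
$\log\tau_1$ is a strictly convex quadratic. This proves Theorem 1.

\section{FOURIER TRANSFORM OF THE CENTRED GAUSSIAN ENSEMBLE}
From now on $\gamma:=\beta/2$, and $\langle\ \rangle$ denotes the average
in \eqref{ens} with weight $e^{-x^2/2}dx$. Put $\bar x=A/N$ and
$u_j=x_j-\bar x$. Since $\sum x_j^2=N\bar x^2+\sum u_j^2$ and
$\Delta(x)=\Delta(u)$, the variable $\bar x$ is Gaussian with variance
$1/N$ and is independent of $u$. Define
\[
\Phi(\xi):=\langle e^{i\xi\cdot u}\rangle,\qquad
\phi(k):=\Phi(k,0,\dots,0).
\]
The function $\Phi$ is entire, symmetric and even, and it is real on
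$\R^N$.

For the weight \eqref{mod}, the probability density of $\bar x$ at $s$ is
proportional to
\[
e^{-Ns^2/2}\Big\langle\prod_{j=1}^Nf\big(k(s+u_j)\big)\Big\rangle .
\]
The second factor is periodic in $s$, and a periodic ratio of two Gaussian
densities is constant. Let $f_m$ be the Fourier coefficients of $f$. If
they are summable, we conclude that $A$ is Gaussian if and only if
\begin{equation}\label{T}
T_l(k,f):=\sum_{m_1+\dots+m_N=l}\Phi(k\m)\,f_{m_1}\cdots f_{m_N}=0
\qquad\mbox{for all }l\ne0,
\end{equation}
and that $A$ then has mean $0$ and variance $N$. The linearization of
$T_l$ at $f=1$ is $N\phi(lk)f_l$. We therefore need the decay and the
zeros of $\phi$.

\subsection{The power law tail}
Write $D:=N-1+\beta N(N-1)/2$.

\stmt{Proposition 3.1}{Let $N\ge2$ and $\beta>0$. There are $\alpha,C>0$
such that, for $\xi\in\R^N$ and complex $k\ne0$ with $|\arg k|\le\alpha$,
\begin{align}
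|\Phi(k\xi)|&\le C,\label{b1}\\
|\Phi(k\xi)|&\le C|k\xi_1|^{-D}\quad\mbox{if }\ \xi_1\ne0\mbox{ and }
\max_{j\ge2}|\xi_j|\le|\xi_1|/4N.\label{b2}
\end{align}
Moreover, for a constant $c_{N,\beta}>0$,
\begin{equation}\label{tail}
\lim_{k\to+\infty}k^D\phi(k)=c_{N,\beta}\prod_{j=1}^{N-1}(-2\sin\pi j\gamma).
\end{equation}}

\proof Use the coordinates $r_j=x_{j+1}-x_1$, $1\le j\le N-1$. Then
$\sum u_j^2=Q(r)$ is a positive definite quadratic form, and
$\xi\cdot u=\eta\cdot r$ with $\eta_j=\xi_{j+1}-N^{-1}\sum_i\xi_i$.
Rescaling gives
\begin{equation}\label{int}
\Phi(k\xi)=\frac{k^{-D}}{C_0}\int_{\R^{N-1}}|\Delta(0,r)|^\beta\,
e^{-Q(r)/2k^2+i\eta\cdot r}\,dr
\end{equation}
with $C_0>0$. This holds for $k>0$, and by continuation for
$|\arg k|<\pi/4$. Taking absolute values and rescaling again gives
$|\Phi(k\xi)|\le(\cos(2\arg k))^{-D/2}$, which is \eqref{b1}.

For \eqref{b2} we may assume $\xi_1=-a<0$. Then $\eta_j\ge a/2N$ for every
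$j$. Split \eqref{int} according to the ordering of the points
$0,r_1,\dots,r_{N-1}$. In each piece take as variables the gaps
$g_1,\dots,g_{N-1}>0$ between consecutive points. Let $\sigma_j=+1$ if the
$j$th gap lies to the right of $0$, and $\sigma_j=-1$ otherwise. Then
\[
\eta\cdot r=\sum_j\sigma_j\theta_jg_j,\qquad\theta_j\ge a/2N,
\]
because $\theta_j$ is a non-empty sum of components of $\eta$. Each factor
of $|\Delta|^\beta$ is a power of a sum of gaps, so the integrand extends
holomorphically to the region where all ${\rm Re}\,g_j>0$. If $\alpha$ is
small, then ${\rm Re}(Q/k^2)\ge c|g|^2/|k|^2$ with $c>0$ whenever $k$ and
all the $g_j$ have argument at most $\alpha$ in modulus. We may therefore
rotate
\[
g_j\mapsto e^{i\sigma_j\vartheta}g_j
\]
with $\vartheta=\alpha$. The integrand is now at most
$C|g|^{\beta N(N-1)/2}\exp(-(a/2N)\sin\alpha\sum g_j)$, whose integral is
a constant times $a^{-D}$. This proves \eqref{b2}.

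For \eqref{tail} take $\xi=(-1,0,\dots,0)$, so that all $\eta_j=1/N$. As
$k\to\infty$, dominated convergence removes the Gaussian factor from the
rotated integrals. What remains is independent of
$\vartheta\in(0,\pi/2)$, and we let $\vartheta\uparrow\pi/2$. Then $r_j$
becomes $iv_j$, where $v_j=|r_j|$. The factor belonging to a pair of
points becomes $|v-v'|^\beta e^{i\pi\gamma\sigma}$, where $\sigma=\pm1$ is
the original sign of the point further from $0$. Each $r_j$ also
contributes $i$ times its sign to the Jacobian. So the point with the
$j$th smallest value of $v$ carries the total phase
$i\sigma e^{i\pi j\gamma\sigma}$. Its sum over $\sigma=\pm1$ is
$-2\sin\pi j\gamma$. This gives \eqref{tail} with
\[
c_{N,\beta}=\frac1{C_0}\int_{(0,\infty)^{N-1}}|\Delta(v)|^\beta
\prod_jv_j^\beta e^{-v_j/N}\,dv .
\]
\qed

The last integral normalizes a Laguerre ensemble. Products of sines arise
by the same bookkeeping of phases in the integrals of Dotsenko and Fateev
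[9].

\subsection{A change of sign}
\stmt{Proposition 3.2}{Assume \eqref{nonres}. Then $\phi$ has a positive
zero, and its least positive zero is simple.}

The sign of \eqref{tail} may be positive, so the tail alone does not give
this. We use a tridiagonal differential system, which is a Fourier space
relative of those known for Selberg correlation integrals [10,\,11]. We
then apply a monotonicity principle for repulsive gases at negative
fugacity, in the manner of Shearer [12] and Scott and Sokal [13].

\medskip
\proof {\it The differential system.} For $0\le p\le N-1$ let $E_p$ be the
divided difference of $x\mapsto e^{ikx}$ at $x_1,\dots,x_{p+1}$. Put
$F_p(k)=i^{-p}\langle E_p\rangle$, and interpret terms with index $-1$ or
$N$ as zero. Then
\[
F_0(k)=e^{-k^2/2N}\phi(k),\qquad F_p(0)=\delta_{p,0}.
\]
The Leibniz rule for divided differences gives
$\partial_k\langle E_p\rangle=i\langle x_1E_p\rangle+i\langle
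E_{p-1}\rangle$. Also $\sum_{j\le p+1}\partial_{x_j}E_p=ikE_p$.
Integrating this last identity by parts and using symmetry,
\[
(p+1)\langle x_1E_p\rangle=ik\langle E_p\rangle
+\beta(p+1)(N-1-p)\Big\langle\frac{E_p}{x_1-x_{p+2}}\Big\rangle .
\]
Exchanging $x_1$ and $x_{p+2}$ shows that the last average is
$\frac12\langle E_{p+1}\rangle$. Hence
\begin{equation}\label{sys}
F_p'=-\frac{k}{p+1}F_p+F_{p-1}-\gamma(N-1-p)F_{p+1}.
\end{equation}

{\it A repulsive gas.} Solve \eqref{sys} by iterating its off-diagonal
terms. This writes $F_0(k)$ as an absolutely convergent sum over paths
$p(s)\ge0$, $0\le s\le k$, which begin and end at $0$ and jump by $\pm1$.
The jump times are integrated over. A path has weight
\begin{equation}\label{damp}
\exp\Big(-\int_0^k\frac{s\,ds}{p(s)+1}\Big)
\end{equation}
times a factor $-\gamma(N-1-p)$ for each jump from $p+1$ down to $p$.

Match each upward jump with the first subsequent return to its starting
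level. The path becomes a family of intervals, any two nested or disjoint,
and $p(s)$ is the number of them containing $s$. The product of the
factors $N-1-p$ counts the ways to colour the intervals with $N-1$ colours
so that nested intervals have different colours.

Now let $\Omega_k$ be the measure space with two kinds of element:
\begin{itemize}
\item intervals $(a,b)\subset(0,k)$ of each of the $N-1$ colours, with
measure $\gamma\,da\,db$;
\item marked points $(s,v)\in(0,k)\times(0,1)$, with measure
$s\,ds\,dv$.
\end{itemize}
Define a symmetric function $W$ on pairs of elements. It is $0$ for two
intervals which cross, or which are nested and have the same colour. It is
$v$ for a marked point $(s,v)$ and an interval containing $s$. Otherwise
it is $1$. For measurable $z:\Omega_k\to[0,1]$ put
\[
\Xi[z]:=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{\Omega_k^n}
\prod_iz(\omega_i)\prod_{i<j}W(\omega_i,\omega_j)\,d\omega .
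\]
For $z=1$ and fixed intervals, the sum over marked points equals
$\exp(-\int_0^k\!\int_0^1v^{p(s)}s\,dv\,ds)$, which is \eqref{damp}.
Therefore $F_0(k)=\Xi[1]$.

{\it Monotonicity.} Termwise differentiation gives
\begin{equation}\label{der}
\frac d{dt}\,\Xi[z+th]=-\int_{\Omega_k}h(\omega)\,
\Xi\big[W(\omega,\cdot)(z+th)\big]\,d\omega .
\end{equation}
Let $I(k)$ be the infimum of $\Xi[z]$ over all $z:\Omega_k\to[0,1]$. Since
$|\Xi|\le e^{|\Omega_k|}$, \eqref{der} shows that $\Xi$ is Lipschitz for
the $L^1$ norm. So $I$ is continuous, and $I(0)=1$. If $I(k)>0$, then
\eqref{der} and $0\le W\le1$ show that $\Xi$ decreases with $z$, and so
$I(k)=F_0(k)$. Let $k_1\in(0,\infty]$ be the first zero of $F_0$. By
continuity $I=F_0$ up to $k_1$. In particular $\Xi[z]\ge0$ for every
$z:\Omega_k\to[0,1]$ and every finite $k\le k_1$.

The function $F_1(k)$ is the sum over paths ending at level $1$. Cutting
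such a path at its last departure from $0$ gives
\[
F_1(k)=\int_0^kF_0(s)\,\Xi[z_s]\,ds .
\]
Here $z_s$ equals $1$ on the intervals inside $(s,k)$ which avoid one
fixed colour, equals $v$ on the marked points $(s',v)$ with $s<s'<k$, and
vanishes elsewhere. As $s\uparrow k$ we have $\Xi[z_s]\to1$. Hence
$F_1(k)>0$ for finite $k\in(0,k_1]$, and there, by \eqref{sys},
\begin{equation}\label{neg}
\big(e^{k^2/2}F_0\big)'=-\gamma(N-1)e^{k^2/2}F_1<0 .
\end{equation}
If $k_1$ were infinite we would have $0<\phi(k)\le e^{-(1-1/N)k^2/2}$ for
all $k>0$. This contradicts \eqref{tail} and \eqref{nonres}. So $k_1$ is
finite, and by \eqref{neg} it is a simple zero. \qed

\section{NON-GAUSSIAN WEIGHTS WITH A GAUSSIAN TRACE}
In this section we assume \eqref{nonres} and prove Theorem 2.

\subsection{A multilinear estimate}
By \eqref{tail}, inverting the linearization of \eqref{T} costs a factor
$|l|^D$. We first show that the nonlinear terms gain the same factor. Let
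$\mathcal B$ be the Banach space of even $2\pi$-periodic functions with
\[
\|f\|:=\sum_{m\in\Z}(1+|m|)^De^{|m|}|f_m|<\infty .
\]
For $k$ in a small complex disc about any point of $(0,\infty)$, and
$l=m_1+\dots+m_N$, we claim that
\begin{equation}\label{multi}
(1+|l|)^{2D}\,|\Phi(k\m)|\le C\prod_{j=1}^N(1+|m_j|)^D .
\end{equation}
By symmetry let $|m_1|$ be the largest entry, so that $|l|\le N|m_1|$. If
some other $|m_j|$ exceeds $|m_1|/4N$, two factors on the right are each
at least a constant times $(1+|l|)^D$, and we use \eqref{b1}. Otherwise
\eqref{b1} and \eqref{b2} give $|\Phi(k\m)|\le C(1+|m_1|)^{-D}$. This
proves the claim.

Let $S(k,f)$ be the function with Fourier coefficients
$(1+|l|)^DT_l(k,f)$. By \eqref{multi} and $e^{|l|}\le\prod e^{|m_j|}$, it
is given by a bounded $N$-linear map from $\mathcal B$ to $\mathcal B$,
uniformly for $k$ in the disc. Being locally bounded with holomorphic
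coefficients, $S$ is holomorphic in $(k,f)$. It is real for real
arguments. For $g\in\mathcal B$ with $g_0=0$,
\begin{equation}\label{lin}
S(k,1+g)=1+\sum_{l\ne0}N(1+|l|)^D\phi(lk)\,g_le^{il\theta}+O(\|g\|^2).
\end{equation}

\subsection{Bifurcation from the Gaussian weight}
By \eqref{tail} the entire function $\phi$ has finitely many real zeros.
By Proposition 3.2 there is a largest $k_0>0$ at which it changes sign.
The set $L=\{l\ge1:\phi(lk_0)=0\}$ is finite and contains $1$.

At $k=k_0$ the multipliers in \eqref{lin} with $|l|\notin L$ are bounded
away from $0$ and $\infty$, again by \eqref{tail}. Put
$a=(g_l)_{l\in L}\in\R^L$. The analytic implicit function theorem solves
the equations $T_l(k,1+g)=0$, $|l|\notin L\cup\{0\}$, for the remaining
part of $g$. That part is an analytic function of $(k,a)$ near $(k_0,0)$
and has norm $O(|a|^2)$. The equations left over form a finite real
analytic system
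\[
b(k,a)=0,\qquad b_l(k,a)=\phi(lk)\,a_l+O(|a|^2)\quad(l\in L).
\]

We now use the degree argument of Krasnosel'skii [14]. By the choice of
$k_0$, the Jacobian $\prod_{l\in L}\phi(lk)$ of $b(k,\cdot)$ at $a=0$
changes sign at $k_0$. Suppose that for some small $\delta>0$ there is no
solution with $|k-k_0|\le\delta$ and $0<|a|\le\delta$. Then the Brouwer
degree of $b(k,\cdot)$ on the ball $|a|<\delta$ is the same at
$k=k_0\pm\delta$. But at these two points it equals the sign of the
Jacobian, a contradiction.

Hence $(k_0,0)$ lies in the closure of the semianalytic set
$\{b=0,\ a\ne0\}$. The curve selection lemma [15] states that any point in
the closure of a semianalytic set is the initial point of a real analytic
arc lying otherwise in the set. Such an arc gives analytic $k(\epsilon)$
and $f(\,\cdot\,;\epsilon)\in\mathcal B$ which solve \eqref{T}, with $f$
non-constant for $\epsilon>0$. Elements of $\mathcal B$ are even and
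holomorphic in a strip, and $f\to1$ in $C^2$ as $\epsilon\to0$. So for
small $\epsilon$ we have $f>0$ and $V''\ge1/2$. Finally $V-x^2/2$ is
periodic and non-constant, so $V$ is not quadratic. This proves Theorem 2.

\medskip
As an example take $2\times2$ real symmetric matrices. Then $u_1$ has
density $|u|e^{-u^2}$, and $\phi(k)=\mathcal D'(k/2)$, where
$\mathcal D(z)=e^{-z^2}\int_0^ze^{t^2}dt$ is Dawson's integral. The only
positive zero is $k_0=1.848\ldots$, and it is simple. With $\epsilon=f_1$
as parameter, the equations $T_1=T_2=0$ give $k=k_0+O(\epsilon^2)$ and
\[
f(\theta;\epsilon)=1+2\epsilon\cos\theta
-\frac{\epsilon^2}{\phi(2k_0)}\cos2\theta+O(\epsilon^3).
\]

\section{EVEN $\beta$}
For even $\beta$ the contour shift of [3] applies to each variable
separately. It gives
\begin{equation}\label{H}
\Phi(\xi)=e^{-|\xi|^2/2+(\sum\xi_j)^2/2N}H(\xi),\qquad
H(\xi):=\frac{{\bf E}\,\Delta(G+i\xi)^\beta}{{\bf E}\,\Delta(G)^\beta},
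\end{equation}
where $G$ is a standard Gaussian vector. The polynomial $H$ has rational
coefficients, is unchanged by a common shift of its arguments, and has
$H(0)=1$. The zeros of $\phi$ are those of $P(k):=H(k,0,\dots,0)$.

By \eqref{H}, $\Phi(k\m)$ is summable over $m_1+\dots+m_N=l$.
Approximation by Fej\'er means therefore extends the criterion \eqref{T}
to all continuous $f$. In terms of $y_m=f_me^{-k^2m^2/2}$ it reads
\begin{equation}\label{Y}
\sum_{m_1+\dots+m_N=l}H(k\m)\,y_{m_1}\cdots y_{m_N}=0\qquad(l\ne0).
\end{equation}
The following remark will be used three times.
\begin{quote}
$(*)$\ \ If $y_M$ is the first or the last non-zero term of a sequence
$y$, then the sum in \eqref{Y} with $l=NM$ equals $y_M^N\ne0$.
\end{quote}

\subsection{The zeros of $P$}
\stmt{Proposition 5.1}{For even $\beta$ the zeros of $P$ are algebraic
integers. If the ratio of two of them is rational, it equals $\pm1$.}

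\proof Let $q$ be a polynomial, and let $s_{1j}$ exchange $x_1$ and $x_j$.
Integration by parts gives
\[
\langle x_1q\rangle=\langle\partial_{x_1}q\rangle
+\gamma\sum_{j>1}\Big\langle\frac{q-s_{1j}q}{x_1-x_j}\Big\rangle .
\]
As $\gamma$ is an integer, induction on the degree shows that polynomials
with integer coefficients have integer averages, for any number of
particles.

Now $P(k)$ is proportional to the average of
$\prod_{j=2}^N(ik+G_1-x_j)^\beta$, where $x_2,\dots,x_N$ form a Gaussian
ensemble of size $N-1$ independent of $G_1$. This is a monic polynomial in
$ik$ with integer coefficients, which proves the first statement.

We also have
$P(k)=e^{k^2/2}\langle e^{ikx_1}\rangle=1+\sum_{n\ge1}q_nk^n/n!$, a finite
sum with $q_n\in\Z$. Let $p$ be a prime, and let $\nu$ be an extension of
the $p$-adic valuation to the algebraic numbers, with $\nu(p)=1$. Since
$\nu(n!)<n$, every term with $n\ge1$ has positive valuation when
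$\nu(k)\ge1$. So every zero of $P$ satisfies $0\le\nu(k)<1$. A rational
ratio of two zeros thus has valuation $0$ at every prime. \qed

\subsection{Absence of deformations}
Suppose that a deformation exists. Dividing $f$ by its mean, we may take
$f_0=1$. The coefficients $f_m(\epsilon)$ are holomorphic and uniformly
bounded on a disc $|\epsilon|\le\rho$. For small $\rho$ each series
\eqref{T} converges uniformly on this disc, and so vanishes there. Let
$o_m$ be the order of vanishing of $f_m$ at $\epsilon=0$. Then $o_0=0$,
and $o_m=o_{-m}\ge1$ for $m\ne0$.

Let $l\ne0$ satisfy $P(lk(0))\ne0$ and $o_l<\infty$. The equation $T_l=0$
shows that there is an $\m$ with sum $l$ and with at least two non-zero
entries such that
\begin{equation}\label{ord}
o_l\ge o_{m_1}+\dots+o_{m_N}.
\end{equation}
In particular every $o_{m_j}<o_l$. Hence an index $l_0\ge1$ which
minimizes $o_l$ over $l\ge1$ must satisfy $P(l_0k(0))=0$. By Proposition
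5.1 no other positive integer does so. Put $\kappa=o_{l_0}/l_0$. Then
\[
o_l\ge\kappa|l|\qquad\mbox{for all }l,
\]
since a counterexample with least $o_l$ would contradict \eqref{ord}.

For $m\ge0$ let $c_m$ be the coefficient of $\epsilon^{\kappa m}$ in
$f_m$, taken as zero if $\kappa m\notin\Z$. Then $c_0=1$, $c_{l_0}\ne0$,
and $|c_m|\le C\rho^{-\kappa m}$ by Cauchy's estimate. For $l\ge1$, only
terms with all $m_j\ge0$ contribute to the coefficient of
$\epsilon^{\kappa l}$ in $T_l$. So the one-sided sequence $(c_m)$ itself
solves \eqref{T}, with $k=k(0)$. By induction $c_m=0$ unless $l_0$ divides
$m$.

Now write $k=l_0k(0)$ and $y_m=\lambda^mc_{ml_0}e^{-k^2m^2/2}$ for
$m\ge0$, with $\lambda$ chosen to make $y_1=1$. This one-sided sequence
solves \eqref{Y}, and
\begin{equation}\label{small}
y_0=y_1=1,\qquad|y_m|\le C^me^{-k^2m^2/2}.
\end{equation}
We show that this decay is too fast. The argument is that of P\'olya and
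Popken for the coefficients of differentially algebraic series (see
[16,\,17]).

By Proposition 5.1, $k$ is an algebraic integer and $P(lk)\ne0$ for
$l\ge2$. After the denominators of $H$ are cleared, \eqref{Y} becomes
\[
a_ly_l=\sum_{\substack{m_1+\dots+m_N=l\\0\le m_j<l}}
b_{\m}\,y_{m_1}\cdots y_{m_N}\qquad(l\ge2).
\]
Here $a_l\ne0$ and $b_\m$ are algebraic integers of $\mathbb Q(k)$, all of
whose conjugates have modulus at most $l^{O(1)}$. The absolute value $d_l$
of the norm of $a_l$ is an integer with $1\le d_l\le l^{O(1)}$. So the
conjugates of $1/a_l$ are also at most $l^{O(1)}$. Two inductions follow.
\begin{itemize}
\item All conjugates of $y_l$, $l\ge1$, are at most $l^{C'(l-1)}$ in
modulus, for a large constant $C'$. Indeed each product on the right has at
least two non-zero indices, so its conjugates are at most $l^{C'(l-2)}$.
\item With $\Pi_l=\prod_{j=2}^ld_j^{\lfloor l/j\rfloor}$, the number
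$\Pi_ly_l$ is an algebraic integer. Indeed $d_l/a_l$ is an algebraic
integer, and $d_l\Pi_{m_1}\cdots\Pi_{m_N}$ divides $\Pi_l$.
\end{itemize}
We have $\log\Pi_l=O(l\log^2l)$, and a non-zero algebraic integer has norm
at least $1$ in modulus. Therefore either $y_l=0$ or
$|y_l|\ge\exp(-O(l\log^2l))$. By \eqref{small}, $y_l=0$ for all large $l$.
So there is a last non-zero term $y_M$, with $M\ge1$. By $(*)$ this
contradicts \eqref{Y}, and Theorem 3(a) is proved.

\subsection{Arbitrary periodic modulations for $N=2$}
Let $N=2$, and suppose that a non-constant $f$ gives a Gaussian trace. To
a sequence $y$ with Gaussian decay we associate the entire function
$Z(t)=e^{t^2/2}\sum y_me^{imkt}$. Put
\[
B[Z]:=\partial_h^\beta\big(Z(t+h)Z(t-h)\big)\Big|_{h=0}
=\sum_{j=0}^\beta(-1)^j\binom\beta jZ^{(j)}Z^{(\beta-j)} .
\]
Up to a positive constant, the sums in \eqref{Y} are the Fourier
coefficients of $e^{-t^2}B[Z]$. For the sequence coming from $f$ the sum
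with $l=0$ is positive and the others vanish.

{\it Passage to high frequency.} By $(*)$ there are non-zero $y_m$ with
$m$ arbitrarily large. So if $m_n$ maximizes $|y_m|e^{k^2m^2/4+nm}$, then
$m_n\to\infty$ as $n\to\infty$. The sequences
\[
y^{(n)}_j:=e^{(n+k^2m_n/2)j}\,y_{m_n+j}/y_{m_n}
\]
satisfy $y^{(n)}_0=1$ and $|y^{(n)}_j|\le e^{-k^2j^2/4}$. Along a
subsequence the associated functions $Z_n$ converge locally uniformly to
some $Z_\infty\not\equiv0$. The shift invariance of $H$ gives
\[
B[Z_n]=R_n:=\varepsilon_ne^{t^2+\lambda_nt},\qquad
\lambda_n=-2ikm_n,\quad\varepsilon_n\ne0 .
\]
The $R_n$ are locally bounded, and
$|e^{\lambda_nt}|=e^{|\lambda_n|{\rm Im}\,t}$ with $|\lambda_n|\to\infty$.
Hence $R_n\to0$ and $B[Z_\infty]=0$.

By $(*)$ the limiting sequence has no first non-zero term. So
$e^{-t^2/2}Z_\infty$, as a function of $\zeta=e^{ikt}$, has an essential
singularity at $\zeta=0$. Its modulus there is at most
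$\exp(O(\log^2|\zeta|))$. If it had no zeros near $0$, it would equal
$\zeta^je^{\psi(\zeta)}$, and this bound would force $\psi$ to be
holomorphic at $0$. Therefore $Z_\infty$ has zeros with arbitrarily large
imaginary part.

{\it Comparison with the homogeneous equation.} Fix $t_*$ with
$Z_\infty(t_*)\ne0$. Let $\xi_n\to\xi_\infty$ be the vectors of
derivatives of orders $0,\dots,\beta-1$ at $t_*$ of $Z_n$ and $Z_\infty$.
Let $U(t;\xi)$ solve $B[U]=0$ with initial data $\xi$ at $t_*$.

Around each zero $t_0$ of $Z_\infty$ with
${\rm Im}\,t_0>{\rm Im}\,t_*+1$ fix a square $\Gamma$. We take it to have
a vertical diagonal of length less than $1$, and no other zero on or
inside it. Join $t_*$ to its lowest vertex by a strictly ascending
polygonal path which avoids the zeros. Continue $U$ along this path, and
then up each of the two sides of $\Gamma$. For $\xi$ in a neighbourhood of
$\xi_\infty$ (depending on $\Gamma$) these continuations exist and are
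holomorphic in $(t,\xi)$, because the equation is regular where $U\ne0$.

Put $U_n=U(\,\cdot\,;\xi_n)$ and $\delta_n=Z_n-U_n$. Since $B$ is
quadratic, $B[Z_n]-B[U_n]=R_n$ is a linear equation of order $\beta$ for
$\delta_n$, with zero initial data. Its coefficients converge uniformly
near each path, the leading one being $Z_n+U_n\to2Z_\infty$. Variation of
constants gives
\[
\delta_n(t)=\int_{t_*}^tK_n(t,s)R_n(s)\,ds,\qquad
K_n(t,s)\sim\frac{(t-s)^{\beta-1}}{(\beta-1)!\,(Z_n+U_n)(t)}\quad(s\to t),
\]
where $K_n$ and each of its $s$-derivatives are bounded uniformly in $n$.
Integrate the exponential $e^{\lambda_ns}$ by parts $\beta+1$ times, and
use that its modulus increases along the path. We obtain
\begin{equation}\label{wkb}
\frac{\lambda_n^\beta\,\delta_n}{R_n}\longrightarrow\frac1{2Z_\infty}
\qquad\mbox{uniformly on each }\Gamma .
\end{equation}

{\it A finiteness argument.} For $g$ holomorphic inside $\Gamma$ and
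continuous up to $\Gamma$, put
\[
\Lambda_{\Gamma,g}(\xi):=\oint_\Gamma U(t;\xi)g(t)\,dt .
\]
As $Z_n$ is entire, $\Lambda_{\Gamma,g}(\xi_n)=-\oint_\Gamma\delta_ng\,dt$.
The ring of holomorphic germs at $\xi_\infty$ is Noetherian. So the ideal
generated by all the $\Lambda_{\Gamma,g}$ is generated by finitely many of
them, whose squares lie below some line ${\rm Im}\,t=h$. Applying
\eqref{wkb} to these generators, we find that for {\it every} $\Gamma$ and
$g$
\begin{equation}\label{noeth}
\Big|\oint_\Gamma\delta_ng\,dt\Big|\le
C_{\Gamma,g}\,|\varepsilon_n|e^{|\lambda_n|h}\qquad(n\ge n_\Gamma).
\end{equation}
By the uniform boundedness principle we may take
$C_{\Gamma,g}=C_\Gamma\max_\Gamma|g|$.

Choose a square $\Gamma$ lying strictly above the line ${\rm Im}\,t=h$.
Since $1/Z_\infty$ has a pole inside it, there is a polynomial $g_0$ with
$\oint_\Gamma g_0/Z_\infty\ne0$. Take $g=\lambda_n^\beta g_0/R_n$ in
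\eqref{noeth}. The right hand side tends to $0$. By \eqref{wkb} the left
hand side tends to $\frac12|\oint_\Gamma g_0/Z_\infty|>0$. This
contradiction proves Theorem 3(b).

\section{INTERPRETATION IN TERMS OF THE SUSCEPTIBILITY}
In [3] the variance of $A$ is identified, through linear response, with
the susceptibility of the log-gas. A uniform field multiplies the weight
by $e^{tx}$. The mean dipole moment in the field is then
$\frac d{dt}\log{\bf E}\,e^{tA}$, and its variance is the second
derivative. So $A$ is Gaussian precisely when the susceptibility does not
depend on the strength of the field. By Theorem 1, at $\beta=2$ such an
exactly linear response occurs only in a harmonic well. By Theorem 2,
under \eqref{nonres} it also occurs in certain anharmonic wells, which
depend on $N$ and $\beta$.

It is natural to conjecture that the converse holds exactly when
\eqref{nonres} fails, that is, when the product in \eqref{tail} vanishes.
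Theorem 2 is one half of this statement. We have proved the other half for
$\beta=2$, and for the remaining even $\beta$ only in the restricted forms
of Theorem 3. The simplest matrix case about which our theorems say
nothing is that of $3\times3$ real symmetric matrices.

\section*{REFERENCES}
\begin{description}
\item[{[1]}] K.~Johansson, Duke Math.~J. {\bf 91}, 151 (1998)
\item[{[2]}] J.~Angst, R.~Herry, D.~Malicet and G.~Poly, {\it Sharp total
variation rates of convergence for fluctuations of linear statistics of
$\beta$-ensembles}, arXiv:2403.17211
\item[{[3]}] T.H.~Baker and P.J.~Forrester, {\it Finite $N$ fluctuation
formulas for random matrices}, J.~Stat.~Phys. {\bf 88}, 1371 (1997)
\item[{[4]}] H.~Cram\'er, Math.~Z. {\bf 41}, 405 (1936)
\item[{[5]}] M.L.~Mehta, {\it Random Matrices}, 3rd ed. (Elsevier,
Amsterdam, 2004)
\item[{[6]}] R.~Bonnin, {\it Characterization of Gaussian tensor
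ensembles}, arXiv:2505.02814
\item[{[7]}] D.K.~Dimitrov and Y.~Xu, {\it Wronskians of Fourier and
Laplace transforms}, Trans.\ Amer.\ Math.\ Soc.\ (2019), arXiv:1606.05011
\item[{[8]}] C.C.~Kokonendji and V.~Seshadri, Ann.~Statist. {\bf 24}, 1813
(1996)
\item[{[9]}] Vl.S.~Dotsenko and V.A.~Fateev, Nucl.~Phys.~B {\bf 251}, 691
(1985)
\item[{[10]}] P.J.~Forrester and E.M.~Rains, Commun.~Math.~Phys. {\bf
309}, 771 (2012)
\item[{[11]}] A.A.~Rahman and P.J.~Forrester, {\it Linear differential
equations for the resolvents of the classical matrix ensembles},
arXiv:1908.04963
\item[{[12]}] J.B.~Shearer, Combinatorica {\bf 5}, 241 (1985)
\item[{[13]}] A.D.~Scott and A.D.~Sokal, J.~Stat.~Phys. {\bf 118}, 1151
(2005)
\item[{[14]}] M.A.~Krasnosel'skii, {\it Topological Methods in the Theory
of Nonlinear Integral Equations} (Pergamon, Oxford, 1964)
\item[{[15]}] S.~\L ojasiewicz, {\it Ensembles semi-analytiques} (IHES,
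Bures-sur-Yvette, 1965)
\item[{[16]}] K.~Mahler, {\it Lectures on Transcendental Numbers}, Lecture
Notes in Math.\ 546 (Springer, Berlin, 1976)
\item[{[17]}] C.~Krattenthaler and T.~Rivoal, {\it Arithmetic properties
of the Taylor coefficients of differentially algebraic power series},
arXiv:2502.09259
\end{description}

\end{document}
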